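\documentclass{article}

\usepackage[left=1.5in,right=1.5in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,round,citesep={;},aysep={,},yysep={;}}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Was}{\mathsf{W}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\TV}{TV}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf Collapsed Generators that Fool\\Every Convolutional Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A generative adversarial network can be stabilized by training it against many discriminators, each of which sees a random strided convolution of the image. The consistency theory for this method concerns dense random matrices. We ask how much of the data distribution a generator can discard while exactly fooling the discriminators of \emph{all} convolution filters, and find that it needs little more than what one discriminator demands. Suppose that a projection has $m$ outputs and a filter has $p$ weights. Then every continuous data density has the same projections, under every filter, as a distribution of Hausdorff dimension at most $m+p-1$, while a single filter already forces dimension $m$. For the original architecture on $64\times64$ images, dimension $1215$ out of $12288$ is enough. For positive densities on the pixel cube, this collapse is typical among the optima. We also prove a version at finite resolution, which gives optima far from the data in Wasserstein distance. Finally, for periodic convolutions we find exactly how many moments the ensemble enforces. With $8\times8$ filters at stride two on color images, the answer is four.
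\end{abstract}

\section{Introduction}
\label{sec:intro}

A generative adversarial network (GAN) learns a distribution by playing a generator against a discriminator \citep{goodfellow}. Its basic guarantee concerns the ideal game, where both players are unrestricted and the data distribution is known exactly. In that game the data distribution is the only optimum for the generator. When a trained GAN loses diversity, the cause must therefore lie in limited data, limited capacity or imperfect optimization.

\citet{nbc} changed the game to make training more stable. They use $K$ discriminators, and show each one a fixed random projection of the image from $\R^d$ to $\R^m$. A generator is now optimal as soon as it matches $K$ marginals of the data. To argue that this is enough, they give a bound of order $K^{-1/(d-m)}$ on the difference between two Lipschitz densities that share $K$ such marginals (their Theorem A.2). That bound is for matrices with independent Gaussian entries. Their implementation needs projections that look like images, and so it uses strided convolutions with small random filters.

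The two families have very different sizes. In their experiments on faces, a dense projection has over twelve million parameters, and a filter has $192$. This raises a question about the best case for the implemented method: \emph{if there is a perfect discriminator for every possible filter, how much of the diversity of the data must the generator keep?}

We show that the infinite ensemble enforces little more diversity than one of its members. If the data has a density, one discriminator forces the generator's distribution to have dimension at least $m$. We prove that all of them together can be fooled in dimension $m+p-1$, where the number $p$ of filter weights does not depend on the image size. A similar statement holds for the number of modes at a given noise level. The projections match exactly in both results, so more samples, larger discriminators and a better choice of filters cannot reveal the difference. We also identify something the ensemble does enforce, namely all moments up to an order set by the ratio of filter size to stride.

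\subsection{Related Work}
\label{sec:related}

Whether a set of projections determines a distribution is well understood. A set of directions determines all compactly supported laws exactly when no nonzero homogeneous polynomial vanishes on it \citep{bmr,cfr}. \citet{cholaquidis} gives sharp stability estimates for a large class of determining sets. In the non-determining case, these works construct pairs of distinct laws with equal projections. Together with a parameter count, this already shows that small filters cannot be consistent for every data distribution. Our subject is the size of the failure for a \emph{given} data distribution. We bound the dimension and the number of modes of a matching law by the dimension of the set of directions, and we know of no earlier bound of either kind for continuous families of projections.

More is known for finitely many projections. \citet{gutmann} show that a function with values in $[0,1]$ shares any finite set of marginals with an indicator function. \citet{durante} prove that a typical copula is singular in the sense of Baire category, and \citet{dietrich} construct measures with uniform $(d-1)$-dimensional coordinate marginals and fractal supports. We also use Baire category, but have to preserve a continuum of marginals exactly.

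In the GAN literature, \citet{arora} show that a generator with small support can approximately fool discriminators with few parameters. Our discriminators are arbitrary functions of their inputs, and they are fooled exactly. \citet{sauer} extend the marginal-matching theorem of \citet{nbc} to fixed feature maps. \citet{nguyen} use convolutions to define sliced Wasserstein distances, and leave open whether these separate distributions. We return to their construction in Section~\ref{sec:arch}.

Our proofs combine the quadrature theorem of \citet{tchakaloff} with the orthogonality of ridge polynomials on a ball \citep{logan,petrushev}. Counting the dimension of spaces of such polynomials is a familiar device in lower bounds for ridge approximation \citep{maiorov}. The additional step here passes from finitely many matched polynomials to exactly matched projections while keeping the measure nonnegative. For the result on moments we treat strided convolution as polynomial multiplication, as in \citet{kohn}.

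\section{Training with All Convolutional Projections}
\label{sec:method}

Consider images with $c$ channels and side $ns$, and filters of side $qs$ applied with stride $s$, where $q\le n$. We group the pixels into $s\times s$ blocks, each holding $b=cs^2$ numbers. An image is then a map $x:\{0,\dots,n-1\}^2\to\R^b$, a filter is a map $w:\{0,\dots,q-1\}^2\to\R^b$, and the projection is
\begin{equation}\label{eq:conv}
(W_w^Tx)(i)=\sum_{\tau\in\{0,\dots,q-1\}^2}w(\tau)\cdot x(i+\tau),\qquad i\in\{0,\dots,n-1\}^2 .
\end{equation}
The relevant sizes are
\[
m=n^2,\qquad d=bm,\qquad p=bq^2,\qquad \kappa=m+p-1 .
\]
We call the convolution \emph{periodic} if indices are read modulo $n$. Only Theorem~\ref{thm:moments} assumes this. The other results use three facts: $W_w$ is linear in $w$, some $W_w$ has rank $m$, and each coordinate of $x$ is an output of some filter. These also hold for the usual zero and reflection paddings.

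For a data distribution $P$ and filters $w_1,\dots,w_K$, the generator's distribution $Q$ is chosen to minimize
\begin{equation}\label{eq:obj}
\sum_{k=1}^K\ \sup_{D_k}\ \Big(\E_{x\sim P}\log D_k(W_{w_k}^Tx)+\E_{x\sim Q}\log\big(1-D_k(W_{w_k}^Tx)\big)\Big).
\end{equation}
The minimizers are those $Q$ under which each $W_{w_k}^Tx$ has the same law as under $P$ \citep[Theorem 3.1]{nbc}. As in that theorem, we allow $Q$ to be any probability measure.

For finite signed measures on $\R^d$, write $\mu\sim\nu$ if they have the same image under $W_w^T$ for \emph{every} $w\in\R^p$. Equivalently, their Fourier transforms agree on the cone
\[
\Xi=\{W_wu:\ w\in\R^p,\ u\in\R^m\}.
\]
We call a probability measure $Q\sim P$ an \emph{impostor} of $P$, counting $P$ itself as one. An impostor is a global minimizer of \eqref{eq:obj} for every $K$ and every choice of filters. Conversely, an infinite i.i.d.\ sequence of normalized Gaussian filters is almost surely dense in the unit sphere. By continuity of Fourier transforms, a generator that satisfies this whole sequence is an impostor.

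\section{Main Results}
\label{sec:results}

This section states three theorems on impostors and explains the idea behind them. The proofs are in the supplementary material.

\textbf{Dimension.} Let $\dim Q$ be the least Hausdorff dimension of a Borel set of full $Q$-measure. A distribution with a density has dimension $d$.

\begin{theorem}\label{thm:dim}
Let $P$ be a probability measure on $\R^d$ with density $\rho$.
\begin{enumerate}
\item[(a)] If $\rho$ is lower semicontinuous, then $P$ has an impostor $Q$ with $\supp Q\subseteq\supp P$ and
\[
\dim Q\le\kappa=m+p-1 .
\]
\item[(b)] Suppose that $\rho$ is continuous and strictly positive on $\Omega=[-1,1]^d$, and zero elsewhere. Then the impostors of $P$ form a weakly compact set, in which those with $\dim Q\le\kappa$ contain a dense $G_\delta$.
\item[(c)] Every impostor of $P$ has $\dim Q\ge m$.
\end{enumerate}
\end{theorem}

For a fixed filter size and stride, the least dimension of an impostor in (a) is therefore $m+O(1)$ as the resolution grows. The generator can discard essentially the same fraction of the dimensions as one projection does.

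\textbf{Modes.} Hausdorff dimension concerns arbitrarily fine scales. The next theorem shows a collapse at a fixed scale. Write $\gamma_\sigma=\mathcal N(0,\sigma^2I_d)$, and let $B(x,r)$ denote the closed Euclidean ball. Note that $B(0,\sqrt d)$ contains the pixel cube $\Omega$.

\begin{theorem}\label{thm:modes}
Let $\kappa\le d$ and $0<\sigma\le1$. Let $\mu$ be any probability measure on $B(0,\sqrt d)$, and let $P=\mu*\gamma_\sigma$. There is a probability measure $\mu'$ carried by at most
\[
\left(\frac{10^6\,d}{\kappa\,\sigma^2}\right)^{\kappa}
\]
points of $\supp\mu$, and an impostor $Q$ of $P$, such that $\TV(Q,\mu'*\gamma_\sigma)\le e^{-d}$.
\end{theorem}

Thus an optimal generator can store a list of images and, except with probability $e^{-d}$, output one of them with noise added. The exponent in the length of the list is $\kappa$, whereas covering the pixel cube at this resolution needs exponent $d$. For white noise, this gap gives the following bounds in the Wasserstein distances $\Was_1$ and $\Was_2$.

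\begin{corollary}\label{cor:white}
Let $P=\gamma_1$ and suppose that $\alpha=\kappa/d\le1/3$. There are absolute constants $c_0,C_0>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Some impostor has $\Was_1(P,Q)\ge c_0\sqrt d$.
\item[(b)] Some impostor has $\Was_2^2(P,Q)\ge2d\,\big(1-C_0\sqrt{\alpha\log(1/\alpha)}\big)$.
\item[(c)] If an impostor is within total variation $1/4$ of a mixture of $M$ translates of $\gamma_\sigma$, then $M\ge\frac14(5\sigma)^{-m}$.
\end{enumerate}
\end{corollary}

By (a), the error per pixel does not vanish as the resolution grows. Coupling $P$ and an impostor independently costs exactly $2d$, so by (b) the distance approaches its largest possible value as $\alpha\to0$. Part (c) shows that when $p\le m$ and $\sigma$ is small, the logarithm of the list length in Theorem~\ref{thm:modes} has the right order, $m\log(1/\sigma)$.

Both theorems come from one construction. The polynomials of degree at most $N$ that the discriminators can evaluate span a space of dimension only $O(N^\kappa)$. A measure with that many atoms can match all of their expectations. We blur the atoms at a scale somewhat larger than $1/N$, which makes the mismatch in higher degrees very small. We then cancel that mismatch with a signed density of small supremum norm. A small portion of the data distribution is held in reserve to absorb the negative part of this correction.

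\textbf{Moments.} Impostors do have to share some statistics with the data, including statistics of distant pixels that no filter covers at once.

\begin{theorem}\label{thm:moments}
Let the convolution be periodic, let $b\ge2$, and suppose that
\[
r^*=\left\lceil\frac{qb}{b-1}\right\rceil\le n .
\]
Let $P$ have finite moments of order $r^*$.
\begin{enumerate}
\item[(a)] Every impostor has the same mixed moments as $P$ of all orders less than $r^*$.
\item[(b)] If $P$ has a density that is bounded below by a positive constant on some ball, then some impostor $Q$ differs from $P$ in a moment of order $r^*$. Moreover, $Q-P$ can be taken to have a smooth, compactly supported density.
\end{enumerate}
\end{theorem}

When $q<b$ we have $r^*=q+1$, so the number of enforced moments equals the filter size divided by the stride. Part (b) also shows that assuming Lipschitz densities does not restore consistency. For these projections, no bound on the difference of the densities can tend to zero with $K$.

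\section{Consequences for Image Architectures}
\label{sec:arch}

We now evaluate the bounds for the settings of \citet{nbc}, and for some related families of projections.

\textbf{Faces and Canines.} Both of their experiments use color images, $8\times8$ filters and stride two, so that $b=12$, $q=4$ and $p=192$. Theorem~\ref{thm:dim} gives the following.
\begin{center}
\begin{tabular}{lccc}
\hline
Images & Ambient & Forced by & Enough for\\
 & dimension $d$ & one filter & all filters\\
\hline
Faces, $64\times64$ & $12288$ & $1024$ & $1215$\\
Canines, $128\times128$ & $49152$ & $4096$ & $4287$\\
\hline
\end{tabular}
\end{center}
In both cases $\alpha<0.1$, so Corollary~\ref{cor:white}(a) applies.

\textbf{Filter Size.} \citet{nbc} take filters larger than the stride in order to mix the input coordinates better. Theorem~\ref{thm:moments} measures the benefit in the periodic case. On color images at stride two, $2\times2$ filters enforce the mean but not the covariance. Filters of size $4\times4$ enforce the covariance but not all third moments. Their $8\times8$ filters enforce all moments up to order four, but not all of order five.

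\textbf{Other Projections.} The proofs of Theorem~\ref{thm:dim}(a) and (b) apply to any cone $\Xi$ contained in an algebraic cone of dimension $\kappa$, provided that in (b) we consider impostors carried by $\Omega$. The reason is given after Lemma~\ref{lem:count}. In this generality the bound $\kappa$ is optimal, as a subspace shows. For any finite set of rank-$m$ matrices, dense ones included, we obtain impostors of dimension exactly $m$. As another example, the linear convolution-stride slicer of \citet{nguyen} on $64\times64$ color images has as its directions the rank-one tensors in $\R^{12}\otimes(\R^4)^{\otimes5}$. These form a cone of dimension $27$. So every continuous density on $\R^{12288}$ is at distance zero, in that sliced distance, from a distribution of dimension at most $27$.

\textbf{Restoring Consistency.} Suppose that each discriminator multiplies the image by its own fixed Gaussian gains $a\in\R^d$, coordinate by coordinate, before the convolution. Some $W_wu$ has no zero entry, so the directions $\mathrm{diag}(a)W_wu$ fill $\R^d$. An infinite i.i.d.\ ensemble of this kind therefore almost surely determines $P$.

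\section{Conclusion}
\label{sec:conc}

We have shown that training against strided convolutional projections has collapsed global optima, however many filters are used. In dimension and in number of modes, these optima are nearly as small as a single projection allows. With periodic boundaries, overlapping filters enforce a precise, finite number of moments.

These results concern the ideal objective with unrestricted generators. They do not say which optimum gradient descent finds with a given network, and the list in Theorem~\ref{thm:modes} is far longer than any training set. We have not determined the exact least dimension between $m$ and $m+p-1$, or the moment threshold under zero padding.

\clearpage
\appendix

\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}

\section{Theory}

We first prove two lemmas shared by Theorems~\ref{thm:dim} and~\ref{thm:modes}, and then prove the results in the order stated. We identify a density with its measure, and write $\hat\mu(\zeta)=\int e^{-i\zeta\cdot x}\,d\mu(x)$. The relation $\sim$ is preserved by linear combinations, by sums that converge in total variation, and by applying the same translation, dilation or convolution to both sides. Since $0\in\Xi$, related measures have equal total mass.

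We use two standard estimates. The unit ball of $\R^d$ has volume $v_d\le(2\pi e/d)^{d/2}$. For a standard Gaussian vector $g\in\R^D$,
\begin{equation}\label{eq:chernoff}
\Pr(|g|^2\ge aD)\le(ae^{1-a})^{D/2}\qquad(a>1),
\end{equation}
and the same bound holds for $\Pr(|g|^2\le aD)$ when $0<a<1$. In particular, $\Pr(|g|\ge3\sqrt D)\le e^{-D}$.

\subsection*{Exact Matching}

\paragraph{Def:} Let $\cU_N$ be the span of the polynomials $x\mapsto(\xi\cdot x)^r$ with $\xi\in\Xi$ and $0\le r\le N$.

\medskip\noindent
This space contains the constants. By the binomial theorem, it is invariant under translations.

\begin{lemma}\label{lem:count}
Let $N\ge\kappa$, and let $\mu$ be a finite nonnegative measure with compact support. There is a nonnegative measure $\mu'$, carried by at most $(3eN/\kappa)^\kappa$ points of $\supp\mu$, that gives every element of $\cU_N$ the same integral as $\mu$ does.
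\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:count}.}
As a polynomial in $(w,u)$, the expression $(W_wu\cdot x)^r$ is homogeneous of degree $r$ in $w$ and of degree $r$ in $u$. Its coefficients are polynomials in $x$, and their span contains $(\xi\cdot x)^r$ for every $\xi\in\Xi$. Counting them gives
\begin{align*}
\dim\cU_N&\le\sum_{r=0}^N\binom{r+m-1}{m-1}\binom{r+p-1}{p-1}
\le\binom{N+m}{m}\binom{N+p-1}{p-1}\\
&\le\binom{2N+\kappa}{\kappa}\le\Big(\frac{3eN}{\kappa}\Big)^{\kappa}.
\end{align*}
The rest is Tchakaloff's theorem. We may assume that $\mu$ has mass one. Take a basis $1,f_2,\dots,f_H$ of $\cU_N$. The $\mu$-mean of $(f_2,\dots,f_H)$ lies in the convex hull of the compact image of $\supp\mu$ in $\R^{H-1}$. By Carath\'eodory's theorem, it is a convex combination of at most $H$ points of that image. \qed

\medskip
For an arbitrary cone $\Xi$, the span of $\{(\xi\cdot x)^r:\xi\in\Xi\}$ has the same dimension as the space of restrictions to $\Xi$ of forms of degree $r$. Indeed, both equal the rank of the array of values of the degree-$r$ monomials on $\Xi$. If $\Xi$ lies in an algebraic cone of dimension $\kappa\ge1$, this rank is bounded by the Hilbert function of that cone, which is $O(r^{\kappa-1})$. So $O(N^\kappa)$ atoms suffice, and this is all that the construction in Theorem~\ref{thm:dim} needs.

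The next lemma turns agreement on $\cU_N$ into agreement of all projections.

\begin{lemma}\label{lem:correct}
Let $j,N$ be integers with $d+2\le j\le N$, and let $Z>0$. Let $\mu,\mu',\psi$ be compactly supported nonnegative measures of mass at most one. Suppose that $\mu$ and $\mu'$ agree on $\cU_N$, that
\[
|\hat\psi(\zeta)|\le\min\{1,(Z/|\zeta|)^{j+2d}\},
\]
and that $\mu*\psi$ and $\mu'*\psi$ are supported in a closed ball $B$ of radius $R$. Then there is a bounded real function $h$, vanishing outside $B$, such that $\mu'*\psi-h\sim\mu*\psi$ and
\begin{equation}\label{eq:hbound}
\|h\|_\infty\le6N\left(\frac{2Z\sqrt N}{d}\right)^{d}\left(\frac{eRZ}{N}\right)^{j}.
\end{equation}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:correct}.}
After translating $\mu$ and $\mu'$, we may take $B=B(0,R)$. The measure $(\mu'-\mu)*\psi$ has an integrable Fourier transform, so it has a continuous density $f$ supported in $B$. Translation invariance of $\cU_N$ shows that $f$ is orthogonal to $\cU_N$. Below, inner products and $\|\cdot\|_2$ refer to the uniform probability measure on $B$.

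We first decompose the visible polynomials orthogonally. Let $G_\ell$ be the Gegenbauer polynomial of degree $\ell$ and index $d/2$, and set
\[
\cE_\ell=\spn\{G_\ell(\xi\cdot x/R):\ \xi\in\Xi,\ |\xi|=1\}\subseteq\cU_\ell .
\]
If $y$ is uniform on the unit sphere of $\R^{d+2}$, then $x=R(y_1,\dots,y_d)$ is uniform on $B$. Under this substitution, $G_\ell(\xi\cdot x/R)$ becomes a zonal spherical harmonic of degree $\ell$ with pole $(\xi,0,0)$. Spherical harmonics of degree $\ell$ are orthogonal to all polynomials of lower degree. They also satisfy $\|Y\|_\infty^2\le a_\ell\|Y\|_2^2$, where $a_\ell=\binom{\ell+d}{d}+\binom{\ell+d-1}{d}$ is the dimension of their space \citep[Chapter IV]{stein}. Hence $\cE_\ell$ is orthogonal to all polynomials of degree less than $\ell$, the spaces $\cE_\ell$ are mutually orthogonal, and
\begin{equation}\label{eq:sup}
\sup_B|Y|\le\sqrt2\,(2e\ell/d)^{d/2}\,\|Y\|_2\qquad(Y\in\cE_\ell,\ \ell\ge d).
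\end{equation}
Let $h_\ell$ be the orthogonal projection of $f$ onto $\cE_\ell$. Then $h_\ell=0$ for $\ell\le N$.

Next we bound $h_\ell$ for $\ell>N$. Integration in polar coordinates gives
\begin{align*}
I:=(2\pi)^{-d}\int|\zeta|^j|\hat f(\zeta)|\,d\zeta
&\le2(2\pi)^{-d}\,d\,v_d\,Z^{j+d}\Big(\frac1{j+d}+\frac1d\Big)\\
&\le4\Big(\frac{e}{2\pi d}\Big)^{d/2}Z^{j+d}.
\end{align*}
Consider the following polynomial of degree less than $\ell$:
\[
f_\ell(x)=\mathrm{Re}\ (2\pi)^{-d}\int_{eR|\zeta|\le\ell}\hat f(\zeta)\sum_{r<\ell}\frac{(i\zeta\cdot x)^r}{r!}\,d\zeta .
\]
For $x\in B$ and $eR|\zeta|\le\ell$, the Taylor sum differs from $e^{i\zeta\cdot x}$ by at most
\[
(R|\zeta|)^\ell/\ell!\le(eR|\zeta|/\ell)^\ell\le(eR|\zeta|/\ell)^j .
\]
For the remaining $\zeta$, we have $|e^{i\zeta\cdot x}|=1\le(eR|\zeta|/\ell)^j$. Fourier inversion therefore gives $\sup_B|f-f_\ell|\le(eR/\ell)^jI$. Since $f_\ell$ is orthogonal to $\cE_\ell$, it follows that $\|h_\ell\|_2\le(eR/\ell)^jI$.

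As $j-d/2\ge2$, we have $\sum_{\ell>N}\ell^{d/2-j}\le N^{1+d/2-j}$. With \eqref{eq:sup}, this yields
\begin{align*}
\sum_{\ell>N}\sup_B|h_\ell|&\le\sqrt2\,N\Big(\frac{2eN}{d}\Big)^{d/2}\Big(\frac{eR}{N}\Big)^jI\\
&\le4\sqrt2\,N\Big(\frac{eZ\sqrt N}{\sqrt\pi\,d}\Big)^d\Big(\frac{eRZ}{N}\Big)^j .
\end{align*}
So the series $h=1_B\sum_{\ell>N}h_\ell$ converges uniformly and satisfies \eqref{eq:hbound}.

Finally, $f-h$ is orthogonal to every $\cE_\ell$. The $G_\ell$ form a basis of the univariate polynomials, so $\int(\xi\cdot x)^r(f-h)\,dx=0$ for all $r\ge0$ and $\xi\in\Xi$. Since $f-h$ has compact support, summing the exponential series shows that its Fourier transform vanishes on $\Xi$. \qed

\medskip
We use the following blurring kernels. For an integer $L\ge d$, let $\psi_{L,r}$ be the law of the first $d$ coordinates of a uniform point on the sphere of radius $r$ in $\R^{2L+2}$. It is supported in $B(0,r)$. Its Fourier transform is $L!\,(2/t)^LJ_L(t)$ with $t=r|\zeta|$, where $J_L$ is the Bessel function \citep[Chapter IV]{stein}. Since $|J_L|\le1$ and $L!\le L^L$,
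\begin{equation}\label{eq:bump}
|\hat\psi_{L,r}(\zeta)|\le\min\Big\{1,\Big(\frac{2L}{r|\zeta|}\Big)^L\Big\}.
\end{equation}

\subsection*{Dimension}

\paragraph{Proof of Theorem~\ref{thm:dim}.}
We begin with (b). Each coordinate has the same law under an impostor as under $P$, so every impostor is carried by $\Omega$. Equality of Fourier transforms on $\Xi$ passes to weak limits. The set $\cI$ of impostors is thus a nonempty compact metric space under $\Was_1$, which metrizes weak convergence on $\Omega$.

For $\beta>\kappa$ and $0<\epsilon<1$, let $\cO_{\beta,\epsilon}$ be the set of $Q\in\cI$ that give mass greater than $1-\epsilon$ to some finite union of open balls whose radii satisfy $\sum_i r_i^\beta<\epsilon$. This set is open by the portmanteau theorem. We show that it is dense.

Fix $Q\in\cI$ and $0<t<1$. Let $Q_t$ and $P_t$ be the images of $Q$ and $P$ under $x\mapsto(1-t)x$, so that $Q_t\sim P_t$. For any probability measure $\psi$ on $B(0,t)$, the measure $P_t*\psi$ is carried by $\Omega$. Its density at $x\in\Omega$ is at most
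\[
(1-t)^{-d}\sup\{\rho(x'):\ x'\in\Omega,\ |x-x'|\le t(1+\sqrt d)\}.
\]
Since $\log\rho$ is uniformly continuous on $\Omega$, we get $P_t*\psi\le A_tP$, where $A_t\ge1$ is independent of $\psi$ and tends to $1$ as $t\to0$. Put $\theta=(1-t)/A_t$. Then
\begin{equation}\label{eq:reserve}
P-\theta\,P_t*\psi\ge tP .
\end{equation}
Take $t$ small enough that $\theta>1-\epsilon$.

Partition $(1-t)\Omega$ into nonempty Borel sets $E_1,\dots,E_J$ of diameter at most $t/2$. Choose $x_i\in E_i$, and let $\mu_i$ be the restriction of $Q_t$ to $E_i$. Fix $\eta>0$ and an integer $j\ge d+2$ such that
\[
(1+\eta)\kappa<\beta,\qquad \eta j>(1+\eta)(1+d/2)+d .
\]
For small $\delta\in(0,t/2]$, set $N=\lceil\delta^{-1-\eta}\rceil$ and $\psi=\psi_{j+2d,\delta}$. The implied constants below do not depend on $\delta$.

Lemma~\ref{lem:count} replaces each $\mu_i$ by a measure $\mu_i'$ of the same mass, with $O(N^\kappa)$ atoms in the closure of $E_i$. Both $\mu_i*\psi$ and $\mu_i'*\psi$ are supported in $B(x_i,t)\subseteq\Omega$. By \eqref{eq:bump}, Lemma~\ref{lem:correct} applies with $Z=2(j+2d)/\delta$ and $R=t$. It gives functions $h_i$, supported in $\Omega$, with $\mu_i'*\psi-h_i\sim\mu_i*\psi$ and
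\[
\|h_i\|_\infty=O\big(\delta^{\,\eta j-(1+\eta)(1+d/2)-d}\big)\longrightarrow0\qquad(\delta\to0).
\]
Write $\mu'=\sum_i\mu_i'$ and $h=\sum_ih_i$, and define
\[
Q'=\theta\,\mu'*\psi+\big(P-\theta\,P_t*\psi\big)-\theta h .
\]
Since $\mu'*\psi-h\sim Q_t*\psi\sim P_t*\psi$, we have $Q'\sim P$. For small $\delta$ we have $\|h\|_\infty\le t\min_\Omega\rho$, and then \eqref{eq:reserve} gives $Q'\ge\theta\,\mu'*\psi\ge0$. Hence $Q'\in\cI$.

The measure $Q'$ gives mass at least $\theta$ to the union of the open balls of radius $2\delta$ around the atoms of $\mu'$. The $\beta$-th powers of these radii sum to $O(\delta^{\beta-(1+\eta)\kappa})$, which tends to zero. So $Q'\in\cO_{\beta,\epsilon}$ for small $\delta$. Passing from $Q$ to $Q_t$, then to $\mu'$, then to $\mu'*\psi$ and finally to $Q'$, we find
\[
\Was_1(Q,Q')\le t\sqrt d+t/2+\delta+2\sqrt d\,(1-\theta).
\]
This tends to zero with $t$, which proves density.

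By Baire's theorem, $\bigcap_{k\ge1}\cO_{\kappa+1/k,\,2^{-k}}$ is a dense $G_\delta$ in $\cI$. Let $Q$ belong to it, and let $U_k$ be the corresponding unions of balls. By the Borel--Cantelli lemma, $Q$ is carried by $\bigcup_{k_0}\bigcap_{k\ge k_0}U_k$. Fix $\beta>\kappa$. All the radii are less than one, so for large $k$ the balls of $U_k$ satisfy $\sum_ir_i^\beta<2^{-k}$. Each set $\bigcap_{k\ge k_0}U_k$ therefore has zero $\beta$-dimensional Hausdorff measure. This gives $\dim Q\le\kappa$ and proves (b).

For (a), apply (b) to the uniform distribution on $\Omega$. After translation and dilation, the uniform distribution on any dyadic cube has an impostor of dimension at most $\kappa$, carried by the closure of that cube. Let $\rho_k(x)$ be the infimum of $\rho$ over the half-open dyadic cube of side $2^{-k}$ that contains $x$. Lower semicontinuity gives $\rho_k\uparrow\rho$. The identity $\rho=\rho_0+\sum_{k\ge0}(\rho_{k+1}-\rho_k)$ then writes $P$ as a countable mixture of uniform distributions on cubes contained in $\supp P$. Replace each of them by its impostor. The resulting mixture is an impostor of $P$, and it has dimension at most $\kappa$ because Hausdorff dimension is stable under countable unions.

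For (c), take $W_w$ of rank $m$. Under any impostor, the law of $W_w^Tx$ has a density on $\R^m$. A set of Hausdorff dimension less than $m$ has a Lebesgue-null image under $W_w^T$, and so the impostor gives it measure zero. \qed

\subsection*{Modes}

\paragraph{Proof of Theorem~\ref{thm:modes}.}
We first extract a compactly supported kernel from the Gaussian noise. Set
\[
j=\lceil50d/\sigma^2\rceil,\quad L=j+2d,\quad D=2L+2,\quad S=\sigma\sqrt D,\quad N=1000j .
\]
Then $j\ge50d$, $\,2j\le D\le2.12j$, and $S\ge10\sqrt d$. Let $g$ be a standard Gaussian vector in $\R^D$, and put $r=\sigma|g|$. Conditioning on $r$ shows that $\gamma_\sigma=\E\,\psi_{L,r}$. Define
\[
\psi=\E\big[\psi_{L,r}\,1\{S/2\le r\le3S/2\}\big].
\]
Then $0\le\psi\le\gamma_\sigma$. By \eqref{eq:chernoff} with $a=1/4$ and $a=9/4$, the mass of $\psi$ is at least $1-2e^{-D/5}\ge1-2e^{-20d}$. By \eqref{eq:bump}, $\psi$ satisfies the Fourier hypothesis of Lemma~\ref{lem:correct} with $Z=2D/S=2\sqrt D/\sigma$.

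Let $\mu'$ be given by Lemma~\ref{lem:count}. Since $\kappa\le N\le51000\,d/\sigma^2$, its number of atoms is within the stated bound. Both $\mu*\psi$ and $\mu'*\psi$ are supported in $B=B(0,R)$ with $R=1.6S$. Let $h$ be the correction given by Lemma~\ref{lem:correct}.

We compare $h$ with the density $\rho$ of $P$. Every point of $B$ is within $1.7S$ of every point of $\supp\mu$. So on $B$,
\[
\rho\ge(2\pi\sigma^2)^{-d/2}e^{-1.445D}\ge(2\pi\sigma^2)^{-d/2}e^{-3.1j}.
\]
We also have $eRZ/N=3.2eD/N\le e^{-3.9}$ and $2\sqrt{2\pi}\,\sigma Z\sqrt N\le500j$. Hence \eqref{eq:hbound} gives
\[
\frac{|h|}{\rho}\le6000j\,\Big(\frac{500j}{d}\Big)^d e^{-0.8j}\le e^{0.26j}\,e^{0.21j}\,e^{-0.8j}\le e^{-15d}.
\]
The middle inequality uses $\log(6000y)\le0.26y$ and $\log(500y)\le0.21y$ for $y\ge50$, applied at $y=j$ and $y=j/d$ respectively.

Put $\theta=1-e^{-15d}$ and
\[
Q=\theta\,\mu'*\psi+(P-\theta\,\mu*\psi)-\theta h .
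\]
Lemma~\ref{lem:correct} gives $Q\sim P$. Since $P-\theta\,\mu*\psi\ge(1-\theta)P\ge|h|$, we have $Q\ge\theta\,\mu'*\psi\ge0$, and so $Q$ is an impostor. The probability measures $Q$ and $\mu'*\gamma_\sigma$ both dominate $\theta\,\mu'*\psi$. Their total variation distance is therefore at most $e^{-15d}+2e^{-20d}\le e^{-d}$. \qed

\paragraph{Proof of Corollary~\ref{cor:white}.}
For $0<\sigma<1$, write $\gamma_1=\nu*\gamma_\sigma$ with $\nu=\gamma_{\sqrt{1-\sigma^2}}$. Split $\nu=(1-\epsilon)\mu+\epsilon\bar\mu$, where $\mu$ and $\bar\mu$ are $\nu$ conditioned on $B(0,3\sqrt d)$ and on its complement. By \eqref{eq:chernoff}, $\epsilon\le e^{-d}$. Apply Theorem~\ref{thm:modes}, after scaling by $1/3$, to obtain an impostor $Q_0$ of $\mu*\gamma_\sigma$ and atoms $x_1,\dots,x_M$ with
\[
M\le\big(10^7/(\alpha\sigma^2)\big)^{\alpha d}.
\]
Then $Q=(1-\epsilon)Q_0+\epsilon\,\bar\mu*\gamma_\sigma$ is an impostor of $\gamma_1$. The set $A=\bigcup_iB(x_i,3\sigma\sqrt d)$ satisfies $Q(A)\ge1-3e^{-d}$. Let $(X,Y)$ be any coupling of $\gamma_1$ and $Q$.

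For (a), a ball of radius $4\sigma\sqrt d$ has $\gamma_1$-measure at most $(2\pi)^{-d/2}v_d(4\sigma\sqrt d)^d\le(7\sigma)^d$. Since $\alpha\le1/3$ and $\alpha^{-\alpha}\le e^{1/e}$, we have $M^{1/d}\le400\,\sigma^{-2/3}$. Choose an absolute constant $\sigma$ with $2800\,\sigma^{1/3}\le1/e$. Then $X$ is within $\sigma\sqrt d$ of $A$ with probability at most $e^{-d}$. Consequently $|X-Y|\ge\sigma\sqrt d$ with probability at least $1-4e^{-d}$, which exceeds $1/2$ because $d\ge3$.

For (b), take $\sigma=\sqrt\alpha$, and choose unit vectors $u_i$ with $x_i\in\R u_i$. If $Y\in A$, then $Y$ is within $3\sqrt{\alpha d}$ of one of the lines $\R u_i$. Hence
\[
X\cdot Y\le|Y|\max_i|X\cdot u_i|+3\sqrt{\alpha d}\,|X|+|X|\,|Y|\,1\{Y\notin A\}.
\]
Each coordinate of $Y$ is standard Gaussian, so $\E|Y|^2=d$. From $\E e^{(X\cdot u_i)^2/4}=\sqrt2$ and Jensen's inequality, we get $\E\max_i(X\cdot u_i)^2\le4\log(\sqrt2M)$. From $\E|X|^4\le3d^2$, we get
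\[
\E\big[|X|^21\{Y\notin A\}\big]\le3de^{-d/2}\le3\le3\alpha d .
\]
The Cauchy--Schwarz inequality now gives
\[
\E\,X\cdot Y\le2\sqrt{d\log(\sqrt2M)}+(3+\sqrt3)\sqrt\alpha\,d\le C_0\,d\sqrt{\alpha\log(1/\alpha)} .
\]
Since $\E|X-Y|^2=2d-2\,\E\,X\cdot Y$, part (b) follows.

For (c), project orthogonally onto the range of some $W_w$ of rank $m$. Any impostor becomes the standard Gaussian on $\R^m$. The projected mixture gives mass at least $1-e^{-m}\ge1/2$ to a union of $M$ balls of radius $3\sigma\sqrt m$. Each of these has Gaussian measure at most $(9e\sigma^2)^{m/2}\le(5\sigma)^m$. Thus $M(5\sigma)^m\ge1/2-1/4$. \qed

\subsection*{Moments}

\paragraph{Proof of Theorem~\ref{thm:moments}.}
Put $k=\lfloor(q-1)/(b-1)\rfloor$, so that $r^*=q+k+1$. By \eqref{eq:conv}, $\xi=W_wu$ is the cyclic convolution of $u$ and $w$. A \emph{frequency} is a pair $z=(z_1,z_2)$ of $n$-th roots of unity. Write $\tilde\xi(z)=\sum_i\xi(i)z_1^{i_1}z_2^{i_2}\in\CC^b$, and similarly for $u$ and $w$. Then
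\begin{equation}\label{eq:product}
\tilde\xi(z)=\tilde u(z)\,\tilde w(z).
\end{equation}
The blocks $\tilde\xi(z)$ are linear coordinates on $\CC^d$. For complex $u$ and $w$, the scalars $\tilde u(z)$ are arbitrary, and $\tilde w$ is an arbitrary $\CC^b$-valued polynomial of degree less than $q$ in each variable.

For (a), let $Q$ be an impostor and let $1\le r\le q+k$. Since $Q$ has the same coordinate marginals as $P$, its moments of order $r$ are finite. The form
\[
F(\xi)=\int(\xi\cdot x)^r\,d(Q-P)(x)
\]
vanishes on $\Xi$, and we must show that $F=0$. The polynomial identity $F(W_wu)=0$ extends to complex $w$ and $u$. Split $F$ into parts that are homogeneous in each block $\tilde\xi(z)$ separately. Because the scalars $\tilde u(z)$ vary independently, each part vanishes on all vectors of the form \eqref{eq:product}. Each part involves at most $r$ frequencies. It is therefore enough to show that the values of \eqref{eq:product} at any $r$ distinct frequencies fill a set with nonempty interior in $(\CC^b)^r$.

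Choose $\lambda\in\CC$ so that $y=z_1+\lambda z_2$ takes distinct values $y_1,\dots,y_r$ at these frequencies. Let $\CC[y]_{<q}$ denote the polynomials of degree less than $q$. Every $v\in\CC[y]_{<q}^b$ gives an admissible filter $\tilde w(z)=v(z_1+\lambda z_2)$. So it suffices to find a point where the map
\[
\CC^r\times\CC[y]_{<q}^b\to(\CC^b)^r,\qquad(a,v)\mapsto\big(a_iv(y_i)\big)_{i\le r}
\]
has surjective differential. Take $a_i=1$ and $v^0=(1,y^k,y^{2k},\dots,y^{(b-1)k})$. The differential there is
\[
(\dot a,\dot v)\mapsto\big(\dot a_iv^0(y_i)+\dot v(y_i)\big)_{i\le r}.
\]
Define $T_yv=(v_{l+1}-y^kv_l)_{1\le l<b}$. For each number $y$, this maps $\CC^b$ onto $\CC^{b-1}$ with kernel $\CC v^0(y)$. It thus remains to show that $\dot v\mapsto(T_{y_i}\dot v(y_i))_{i\le r}$ is onto.

With $y$ as a variable, $T_y$ maps $\CC[y]_{<q}^b$ to $\CC[y]_{<q+k}^{b-1}$. Its kernel consists of the multiples $gv^0$ with $\deg g<q-(b-1)k$. Its rank is therefore
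\[
bq-\big(q-(b-1)k\big)=(b-1)(q+k),
\]
and it is onto. Evaluation of $\CC[y]_{<q+k}$ at $r\le q+k$ distinct points is also onto. This proves (a).

For (b), choose distinct $n$-th roots of unity $y_1,\dots,y_{r^*}$. Let $A(\xi)$ be the $b(k+1)\times r^*$ matrix whose $i$-th column is
\[
(1,y_i,\dots,y_i^k)\otimes\tilde\xi(1,y_i).
\]
If $\xi=W_wu$, this column is a multiple of the value at $y_i$ of the vector polynomial $(1,y,\dots,y^k)\otimes\tilde w(1,y)$. That polynomial has degree less than $q+k$, so its values lie in the span of its $q+k$ coefficients. Hence $A(\xi)$ has rank less than $r^*$ on $\Xi$.

On the other hand, $(b-1)(k+1)\ge q$ gives $b(k+1)\ge r^*$. We can therefore choose $\xi\in\CC^d$ so that each $\tilde\xi(1,y_i)$ is a standard basis vector of $\CC^b$, with no basis vector used more than $k+1$ times. By Vandermonde's determinant, $A(\xi)$ then has rank $r^*$. So some maximal minor of $A$ is a nonzero form of degree $r^*$ that vanishes on $\Xi$. Taking the real or the imaginary parts of its coefficients gives a nonzero real form $F$ with the same properties.

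We finish with the standard perturbation; see, for example, \citet[Section 2.1]{cholaquidis}. Let $\phi$ be smooth, with integral one and with compact support in the ball where the density of $P$ is bounded below. The Fourier transform of $F(\partial)\phi$ is $i^{r^*}F\hat\phi$, which vanishes on $\Xi$. So $Q=P+\epsilon F(\partial)\phi$ is an impostor for small $\epsilon>0$. Writing $F=\sum_\nu F_\nu x^\nu$ over multi-indices $\nu$ and integrating by parts, we obtain
\[
\int F\,d(Q-P)=\epsilon(-1)^{r^*}\sum_\nu\nu!\,F_\nu^2\ne0 .
\]
Thus $P$ and $Q$ differ in a moment of order $r^*$. \qed

\end{document}
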